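# Langevin Dynamics without Equilibrium: Deep Linear Networks and Rates of Limit Interchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-compact parameter symmetries leave unregularized Langevin training without a stationary distribution. Portilheiro, Liebana, Saxe and Orbanz showed that, for diagonal networks with convex loss, the parameter distribution at time $t$ still approaches the Gibbs distribution with weight decay $1/(2t)$, at rate $(\log t)^{-1/2}$ in total variation. They conjectured an extension to linear networks. We prove this conjecture for all depths and widths, for a class of losses that includes non-convex ones, and along every joint long-time and zero-regularization limit. The error is always $O(\log\log t/(\log t)^2)$, and it is polynomially small when the fiber volume has no logarithmic factor. For diagonal networks we show that the optimal rate is $(\log t)^{-2}$, and we find the exact leading error in function space. An example with quadratic activations shows that homogeneity alone does not suffice.

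## 1 Introduction

Many parameters of a neural network represent the same function. In a linear network, for instance, any invertible matrix and its inverse can be inserted between two layers. These symmetries are non-compact, so noisy training diffuses along them forever. Weight decay of strength $\lambda$ restores an equilibrium. Does that equilibrium, as $\lambda\to0$, describe unregularized training?

Portilheiro et al. (2026) express the $\lambda\to0$ limit through a *renormalized entropy*, and their Theorem 1 answers the question for diagonal networks with convex coercive loss. The distribution at time $t$ tracks a Gibbs distribution of effective regularization $\lambda_{\rm eff}$. With $r^2=T/\lambda_{\rm eff}$, their error bound is $O((\log r)^{-1/2})$, for initializations with a square-integrable density and suitable moments. The entropy is trivial for diagonal networks. They conjecture, with numerical support, that the theorem extends to linear networks, where it is not.

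The error term in their $\chi^2$ argument is the Gibbs mean of $\|\theta\|^2/r^2$. This does not tend to zero when fiber volumes grow polynomially, as they do for matrix factorizations. We use a different argument, based on mixing from every starting point.

This paper contributes:

- a proof of the conjecture for linear networks of any shape, with rates, and without convexity or an initial density (Theorem 2);
- the optimal rate $(\log r)^{-2}$ for diagonal networks, and the exact leading error in function space (Theorem 1);
- a homogeneous network for which the tracking statement fails (Proposition 4).

## 2 Theoretical framework

**Networks.** A *linear network* consists of finitely many parallel branches. Branch $i$ has depth $D_i\ge2$, weight matrices $\theta^i=(W_1,\dots,W_{D_i})$ of arbitrary compatible sizes, and product $w_i=\pi_i(\theta^i)=W_{D_i}\cdots W_1$. Write $\theta\in\mathbb R^N$ for all the parameters, $w=\pi(\theta)=(w_i)_i$, and $L(\theta)=\ell(w)$. One branch gives the usual deep linear network. Branches of width one give a *diagonal network*.

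**Losses.** We call $\ell\in C^2$ *admissible* if $w\cdot\nabla\ell(w)\to\infty$ as $\|w\|\to\infty$ and, for some $q_0\ge0$ and all large $w$,
$$\|\nabla\ell(w)\|\le\|w\|^{q_0}\,w\cdot\nabla\ell(w).$$
The second condition follows from the first when $\nabla\ell$ grows polynomially. Every convex coercive $C^2$ loss is admissible: apply $\ell(e)\ge\ell(w)+\nabla\ell(w)\cdot(e-w)$ with $e=0$ and with $e=\nabla\ell(w)/\|\nabla\ell(w)\|$.

**Langevin dynamics.** Fix $T>0$. For $\lambda\ge0$, let $P_{t,\lambda,T}$ be the distribution at time $t$ of
$$d\theta_t=-(\nabla L(\theta_t)+\lambda\theta_t)\,dt+\sqrt{2T}\,dB_t .$$
For $\lambda>0$, let $P_{\lambda,T}\propto e^{-(L+\lambda\|\theta\|^2/2)/T}d\theta$. Set
$$\lambda_{\rm eff}=\frac{\lambda}{1-e^{-2\lambda t}},\qquad r=r(t)=\sqrt{T/\lambda_{\rm eff}},$$
with $\lambda_{\rm eff}=1/(2t)$ when $\lambda=0$. Then $r\to\infty$ exactly when $t\to\infty$ and $\lambda\to0$. Total variation distance means the supremum over events.

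**Multiplicity.** Let $\gamma$ be standard Gaussian measure. Each branch has an exponent $c_i>0$ and a *multiplicity* $m_i\in\mathbb N$, defined by
$$\gamma(\|w_i\|\le\epsilon)\asymp\epsilon^{c_i}(\log1/\epsilon)^{m_i-1}\qquad(\epsilon\to0).$$
They are known for all widths (Aoyagi, 2024; Tian, 2026). For $D$ square layers of size $n$, one has $m=1+h(D-h)$ with $h=n\bmod D$. Our proofs do not use these formulas.

## 3 Diagonal networks

We begin with the setting of the original theorem.

**Theorem 1.** *Consider a diagonal network with admissible loss.*

*(a) There are $C,\delta>0$ such that, for every initial distribution and all $(t,\lambda)$ with $r\ge3$,*
$$\|P_{t,\lambda,T}-P_{\lambda_{\rm eff},T}\|_{\rm TV}\le\frac{C}{(\log r)^2}+\Pr(\|\theta_0\|>r^\delta).$$

*Suppose now that $\lambda=0$ and $\mathbb E\|\theta_0\|^4<\infty$.*

*(b) The rate is optimal:*
$$\limsup_{t\to\infty}\,(\log t)^2\,\|P_{t,0,T}-P_{1/(2t),T}\|_{\rm TV}>0.$$

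*(c) With $p_*\propto e^{-\ell/T}dw$ and $H(w)=\sum_i(1-1/D_i)\log|w_i|$,*
$$\|\pi_*P_{t,0,T}-p_*\|_{\rm TV}=\frac{\mathbb E_{p_*}|H-\mathbb E_{p_*}H|}{\log t}+O\big((\log t)^{-2}\big).$$

*Proof.* See Appendix A.2. ∎

Thus the effective-regularization prediction is more accurate than the limiting one by a factor of order at least $\log t$. Portilheiro et al. observe such an advantage in simulations, and bound both errors by $O((\log t)^{-1/2})$.

## 4 Linear networks

Our main result removes the restriction on the widths.

**Theorem 2.** *For every linear network with admissible loss there are $C,\delta>0$ such that, for every initial distribution and all $(t,\lambda)$ with $r\ge3$,*
$$\|P_{t,\lambda,T}-P_{\lambda_{\rm eff},T}\|_{\rm TV}\le C\eta(r)+\Pr(\|\theta_0\|>r^\delta),$$
*where*
$$\eta(r)=\begin{cases}r^{-\delta}&\text{if every }m_i=1,\\[2pt] \dfrac{\log\log r}{(\log r)^2}&\text{otherwise.}\end{cases}$$

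*Proof.* See Appendix A.2. ∎

The distance therefore vanishes in every joint limit $t\to\infty$, $\lambda\to0$, uniformly over any tight family of initializations. A bounded first moment makes the last term $O(r^{-\delta})$. For square networks the rate is polynomial whenever the depth divides the width. This includes the two-layer $4\times4$ experiment of Portilheiro et al.

**Corollary 3.** *For any fixed initialization, the weak limits below exist and are equal:*
$$\lim_{t\to\infty}\pi_*P_{t,0,T}=\lim_{\lambda\to0}\pi_*P_{\lambda,T}.$$
*If either limit holds in total variation, so does the other.*

*Proof.* By Theorem 2, it suffices that the right-hand limit exists weakly. This is standard, and is recalled in Appendix A.5. ∎

For two $n\times n$ layers and a loss of at least quadratic growth, Portilheiro et al. show that the right-hand limit holds in total variation, with density proportional to
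$$e^{-\ell(W)/T}\int_{{\rm Gr}(k,n)}\det(Q^\top W^\top WQ)^{-(n-k)/2}\,dQ,\qquad k=\lfloor n/2\rfloor .$$
For admissible losses of this kind, their low-rank bias is therefore the actual long-time bias of the unregularized dynamics.

## 5 Homogeneous neural networks

Some structure beyond homogeneity is needed. Take a network with quadratic activations and fixed read-out signs,
$$f(x)=\sum_{j=1}^7(u_jx)^2-(vx)^2=wx^2,\qquad w=\|u\|^2-v^2.$$

**Proposition 4.** *Let $\ell(w)=w^2/2$ and $T=1$, and start from $\|u\|=v=\sqrt{80}$. Then $\|P_{t,0,1}-P_{\lambda,1}\|_{\rm TV}\ge1/4$ for all $t\ge0$ and $\lambda>0$.*

*Proof.* The process does not explode, since $\theta\cdot\nabla L\ge0$. Let $\mathcal A$ be its generator, $z=\|u\|v$, and $\rho^2=\|u\|^2+v^2\ge2z$. On $\{z>0\}$ we have $\nabla z\cdot\nabla w=0$ and
$$\mathcal Az^{-1}=z^{-3}(3w-\rho^2),\qquad\mathcal Az^{-4}\le20\rho^2z^{-6},\qquad\mathcal Aw^2=24w+8\rho^2(1-w^2).$$
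So for $z\ge20$ the function $\Phi=z^{-1}+w^2z^{-4}$ satisfies
$$z^4\rho^{-2}\mathcal A\Phi\le-z+8+3|w|-7w^2<0 .$$
Initially $\Phi=1/80$, while $\Phi\ge1/20$ on $\{z=20\}$. By optional stopping, $z$ stays above $20$ forever with probability at least $3/4$. By symmetry, $P_{\lambda,1}(v>0)=1/2$. ∎

## 6 Discussion and related work

The closest work is Portilheiro et al. (2026). We take from it the scale $r(t)$, the Lyapunov function $S$ used below, and the idea of applying the Brascamp–Lieb inequality in logarithmic coordinates. Boltzmann weights with a diffusive cutoff also describe particles in asymptotically flat potentials (Aghion et al., 2019).

The static geometry of linear networks is studied by Aoyagi (2024), Lehalleur and Rimányi (2024) and Tian (2026). Tian uses the Bartlett decomposition for lower bounds on small-ball probabilities. We use it to compare a whole neighborhood of the zero fiber with a log-concave measure. Resolution of singularities is a standard tool for such Gibbs integrals (Watanabe, 2009). Larsson (2026) uses it to find candidate limiting dynamics on analytic zero sets, and leaves convergence open.

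Bounding mixing through the level sets of an occupation density follows Kannan et al. (2006). The comparison of averaged and fixed-time mixing goes back to Aldous (1982). The weighted contraction argument is that of Hairer and Mattingly (2011).

We do not know whether the factor $\log\log r$ is ever needed, or what the best $\delta$ is. Proposition 4 concerns parameter space, and does not settle whether the limits commute for ReLU networks.

## A Proofs

### A.1 Conventions and standard tools

Replacing $(\ell,\lambda,t)$ by $(\ell/T,\lambda/T,Tt)$, we take $T=1$. Constants $C,\delta>0$ depend only on the architecture and $\ell$, and may change between lines. Let $\mathsf P^\lambda_u$ be the semigroup with generator $\mathcal A_\lambda=\Delta-\nabla L\cdot\nabla-\lambda\theta\cdot\nabla$. Write
$$\omega=e^{-\ell},\qquad\Pi_r=P_{r^{-2},1},\qquad X=\theta/r,\qquad\mathcal E_r(\phi)=r^2\,\Pi_r\|\nabla\phi\|^2 .$$
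The scale satisfies $(\log r)'=r^{-2}-\lambda\in[0,r^{-2}]$. For $a<a'$, the *truncation* of a function $G$ is $[G]_a^{a'}=\min\{1,(G-a)_+/(a'-a)\}$.

**Moments.** Put $S=\sum_i\|\theta^i\|^2/D_i$ and $Y=w\cdot\nabla\ell-\inf(w\cdot\nabla\ell)\ge0$. Euler's identity gives, for a constant $C_0>0$,
$$\mathcal A_\lambda S=C_0-2Y-2\lambda S.\tag{1}$$
Hence there is no explosion, and $\mathcal A_\lambda S^2\le CS-4\lambda S^2$. Grönwall's inequality, applied first to $S$ and then to $S^2$, yields
$$\mathsf P^\lambda_uS^2\le2e^{-4\lambda u}S^2+C_1r(u)^4.\tag{2}$$

**Tails.** Integrating the admissibility conditions along rays gives, for every $q$,
$$\omega(w)+\int_1^2\|sw\|\,\|\nabla\omega(sw)\|\,ds\le C_q\prod_i(1+\|w_i\|)^{-q}.\tag{3}$$

**Brascamp–Lieb.** Let a finite measure $\nu$ on a convex set have density $e^{-V_0-V_1+g}$, where $V_0$ is convex, $V_1\in C^2$ has positive definite Hessian, and $|g|\le M$. The Brascamp–Lieb inequality and bounded perturbation give
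$$\inf_c\int(f-c)^2d\nu\le e^{2M}\int\langle(\nabla^2V_1)^{-1}\nabla f,\nabla f\rangle\,d\nu.\tag{4}$$
Taking $V_1=g=\|x\|^2$ gives a uniform Poincaré inequality on convex subsets of a fixed ball.

**Resolution.** Apply Hironaka's theorem (Atiyah, 1970; Watanabe, 2009) to $\|\pi_i\|^2$ on the unit sphere of branch $i$, and take a partition of unity. The Gaussian measure of the branch becomes a finite sum of images of measures
$$e^{-y_0^2/2}\chi(\bar y)\,y^h\,dy,\qquad y=(y_0,\bar y)\in(0,\infty)\times(0,1)^{\dim\theta^i-1}.$$
In each such *chart*, $X^i=y_0g(\bar y)$ and $\pi_i(X^i)=y^k\tilde\pi(\bar y)$, with multi-indices $h,k$. The maps $g,\tilde\pi,\chi$ are smooth on the closed cube. Moreover $\|g\|=1$, $\tilde\pi$ has no zeros, and $\chi\ge0$ vanishes near the faces $y_j=1$.

We also use the standard monomial estimate. Suppose $h_j>-1$ are real, and $c'=\min_j(h_j+1)/k_j$ is attained $m'$ times. Then for $q>c'$ and $\beta\ge2$,
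$$\int_{y>0}\frac{e^{-\|y\|^2/4}\,y^h\,dy}{(1+\beta y^k)^q}\asymp\int_{0<y<1}\mathbf 1\{\beta y^k\le1\}\,y^h\,dy\asymp\beta^{-c'}(\log\beta)^{m'-1}.\tag{5}$$
Thus $c_i$ is the least $c'$ over the charts, and $m_i$ is the largest $m'$ among the charts attaining it.

In the variable $X$ we have $\Pi_r=\mathcal Z_r^{-1}\omega(w)\gamma(dX)$, where $w_i=\beta_i\pi_i(X^i)$ and $\beta_i=r^{D_i}$. By (3) and (5), for $r\ge 3$,
$$\mathcal Z_r\asymp\prod_i\beta_i^{-c_i}(\log\beta_i)^{m_i-1},\tag{6}$$
and every moment of $X$ under $\Pi_r$ is bounded uniformly in $r\ge1$. For diagonal networks, (5) applies directly to the absolute values of the weights. A positive power of one weight lowers a multiplicity by one, so
$$\Pi_r(\|X\|^2+\|X\|^{10})\le C/\log r\qquad(r>1,\ \text{diagonal networks}).\tag{7}$$

### A.2 Limit interchange

Two lemmas drive the proof. The first says that the dynamics forgets a fixed fraction of its past whenever the scale grows by a fixed factor.

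**Lemma 1 (Contraction).** *There are $A\ge3$, $b>0$, $\vartheta<1$ and $K\ge1$ with the following properties. Put $\|\sigma\|_r=\int(1+bS^2/r^4)\,d|\sigma|$. If $r(s)=r\ge1$ and $r(s')=Ar$, then every signed measure $\sigma$ of total mass zero satisfies*
$$\|\sigma\mathsf P^\lambda_{s'-s}\|_{Ar}\le\vartheta\|\sigma\|_r .$$
*Also, ${\rm Var}_{\Pi_r}\phi\le K\mathcal E_r(\phi)$ for all $r\ge1$ and $\phi\in H^1(\Pi_r)$.*

The second measures how far $\Pi_{r(t)}$ is from solving the Fokker–Planck equation. Define
$$\Lambda_r(\phi)={\rm Cov}_{\Pi_r}(\|X\|^2,\phi)-\Pi_r(\theta\cdot\nabla\phi).$$

**Lemma 2 (Defect).** *Let $r\ge3$, and let $\phi\in C^1$ satisfy $|\phi|\le1+\|X\|^4$ and $\mathcal E_r(\phi)<\infty$. For $0\le a\le(\log r)/(4N)$,*
$$|\Lambda_r(\phi)|\le\frac{C(1+a)}{(\log r)^2}+\frac{Ce^{-\delta a}}{(\log r)^{3/2}}\,\mathcal E_r(\phi)^{1/2}.$$
*If every $m_i=1$, then $|\Lambda_r(\phi)|\le Cr^{-\delta}(1+\mathcal E_r(\phi)^{1/2})$.*

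We deduce the theorems before proving the lemmas.

**Proof of Theorems 2 and 1(a).** For diagonal networks, read $\eta(r)=(\log r)^{-2}$.

*Step 1: reduction to one scale.* Write $r(t)=A^{k_*}r_0$ with $r_0\in[3,3A)$. Put $r_k=A^kr_0$, and define $t_k$ by $r(t_k)=r_k$. We will show that
$$\|\Pi_{r_k}\mathsf P^\lambda_{t_{k+1}-t_k}-\Pi_{r_{k+1}}\|_{r_{k+1}}\le C\eta(r_k).\tag{8}$$
Given this, Lemma 1 shows that $\epsilon_k=\|P_{t_k,\lambda,1}-\Pi_{r_k}\|_{r_k}$ satisfies $\epsilon_{k+1}\le\vartheta\epsilon_k+C\eta(r_k)$. By (2), $\epsilon_0\le C(1+\mathbb E\|\theta_0\|^4)$. Iterate, splitting the resulting sum at $r_k=\sqrt r$ and decreasing $\delta$ in the polynomial case. For some $\delta'>0$ we get
$$\|P_{t,\lambda,1}-\Pi_r\|_r\le C\eta(r)+Cr^{-\delta'}\,\mathbb E\|\theta_0\|^4.\tag{9}$$
Conditioning on $\|\theta_0\|\le r^\delta$, with $\delta\le\delta'/5$, gives the stated bounds.

*Step 2: proof of (8) for Theorem 2.* Take $f\in C_c^\infty$ with $|f|\le1+bS^2/r_{k+1}^4$. For $s\in[t_k,t_{k+1}]$, put $\phi_s=\mathsf P^\lambda_{t_{k+1}-s}f$ and $r=r(s)$. By (2), $|\phi_s|\le C(1+\|X\|^4)$. Let
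$$\psi=\phi_s-\Pi_r\phi_s,\qquad v=\Pi_r\psi^2\le C,\qquad E=\mathcal E_r(\phi_s),\qquad d\tau=ds/r^2\ge d\log r .$$
Since $\mathcal A_\lambda=\mathcal A_{r^{-2}}+(\log r)'\,\theta\cdot\nabla$, and $\Pi_r$ is reversible for $\mathcal A_{r^{-2}}$,
$$d\,\Pi_r\phi_s=\Lambda_r(\phi_s)\,d\log r,\qquad dv=2E\,d\tau+\Lambda_r(\psi^2)\,d\log r.\tag{10}$$
To justify these identities in integrated form, note that $\phi_s$ is a bounded classical solution of the backward equation, and insert a cutoff $\zeta(\theta/R)^2$. After integration by parts, the cutoff terms do not involve $\nabla L$. Cauchy–Schwarz first bounds the integrated energy uniformly in $R$, and then shows that these terms vanish as $R\to\infty$.

Let $\mathfrak a$ be the supremum of $\Pi_r(\|X\|^2+\|X\|^{10})$ over $r\in[r_k,r_{k+1}]$. From the definition of $\Lambda_r$,
$$|\Lambda_r(\psi^2)|\le C\mathfrak a+C\sqrt{\mathfrak aE}\le C\mathfrak a+E.$$
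Therefore
$$dv\ge E\,d\tau-C\mathfrak a\,d\log r.\tag{11}$$
It follows that $\int E\,d\tau\le C$, and so $\int\sqrt E\,d\log r\le C$. Now integrate the first identity in (10) and apply Lemma 2. If some $m_i>1$, take $a=\min\{\delta^{-1}\log\log r,(\log r)/(4N)\}$. The supremum over $f$ gives (8).

*Step 3: proof of (8) for diagonal networks.* Put $B=\log r_k$, so that $\mathfrak a\le C/B$ by (7). By Lemma 2 with $a=0$, it suffices to show that $\int\sqrt E\,d\log r\le CB^{-1/2}$. We claim that
$$v\le K\rho^2E+C\log(e/\rho)/B\qquad(0<\rho\le1).\tag{12}$$
This is trivial if $\rho<r^{-1/2}$. Otherwise, let $p$ be the ratio of the integrals $\int e^{-L-\|\theta\|^2/(2x^2)}d\theta$ at $x=\rho r$ and at $x=r$. Then $\Pi_r\ge p\,\Pi_{\rho r}$, and by (7),
$$1-p\le-\log p=\int_{\rho r}^r\Pi_x(\|\theta\|^2/x^2)\,d\log x\le C\log(1/\rho)/B.$$
Bound $v$ by $\Pi_r(\phi_s-\Pi_{\rho r}\phi_s)^2$. By the Poincaré inequality in Lemma 1, the part $p\,\Pi_{\rho r}$ of $\Pi_r$ contributes at most $K\rho^2E$. The remainder contributes at most $C(1-p+\mathfrak a)$. This proves (12).

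Let $u$ be the $\tau$-time remaining until $t_{k+1}$. Its range contains $[0,1]$, because $\log A\ge1$. For $u\le1$, combine (11) with (12) at $\rho^2=u/K$ to get
$$\frac{d(uv)}{du}\le v-uE+\frac CB\le\frac{C\log(e/u)}{B}.$$
Hence $v\le C\log(e/u)/B$. Then (11) gives $\int_{u\ge2^{-j}}E\,d\tau\le C(1+j)/B$ for all $j\ge0$. Cauchy–Schwarz on $\{u\ge1\}$ and on each dyadic interval yields
$$\int\sqrt E\,d\log r\le CB^{-1/2}\Big(1+\sum_{j\ge1}\sqrt{j2^{-j}}\Big).\qquad∎$$

**Proof of Theorem 1(b).** Here $r^2=2t$. Let $X_1,X_2$ be two rescaled weights of one branch, and put $Q=X_1^2-X_2^2$. The usual conservation law gives $\nabla L\cdot\nabla Q=0$. Fix a nonnegative $\psi\in C_c^\infty(0,\infty)$ equal to $1$ on $[1,4]$, and let $g(t)=\mathbb E\psi(Q_t)$. By Itô's formula,
$$g'(t)=\frac{P_{t,0,1}(\Gamma)}{2t},\qquad\Gamma=4(X_1^2+X_2^2)\psi''(Q)-2Q\psi'(Q).$$
Since $\Gamma=r^2\mathcal A_{r^{-2}}\psi(Q)$, we have $\Pi_r\Gamma=0$.

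Next, $\Pi_r\psi(Q)\asymp1/\log r$. The upper bound follows from (7). For the lower bound, restrict to $X_1\in[3/2,2]$ and $|X_2|\le1$, and apply (5) to the variables other than $X_1$. By (9), $g(t)\asymp1/\log t$.

Suppose the total variation distance were $o((\log t)^{-2})$. Since $|\Gamma|\le C(1+\|X\|^2)$, Cauchy–Schwarz and (9) would give $P_{t,0,1}(\Gamma)=o((\log t)^{-2})$. Then $g(t)=-\int_t^\infty g'=o(1/\log t)$, a contradiction. ∎

**Proof of Theorem 1(c).** Let $p_D$ be the density of a product of $D$ standard Gaussians. Its Mellin transform is a constant times $(2^{s/2}\Gamma(s/2))^D$. Shifting the inversion contour to $\Re s=-1$ gives $p_D(x)=q_D(\log(1/|x|))+O(|x|)$ for all $x\ne0$, with $q_D$ a polynomial of degree $D-1$.

The density of $\pi_*\Pi_r$ is proportional to $\omega(w)\prod_ip_{D_i}(w_i/r^{D_i})$. Expanding the polynomials and using (3),
$$\frac{d\pi_*\Pi_r}{dp_*}=1-\frac{H-\mathbb E_{p_*}H}{\log r}+O\big((\log r)^{-2}\big)\quad\text{in }L^1(p_*).$$
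Combine this with (9) and $2\log r=\log t+O(1)$. ∎

### A.3 Contraction

Let $\mathcal B(\rho,M)$ be the set where every layer has operator norm at most $\rho$ and every $w_i$ has operator norm at most $M$. The geometry of linear networks enters through the following inequality, proved in Appendix A.4.

**Lemma 3 (Level-set inequality).** *There is $C$, depending only on the architecture, such that for all $\rho,M>0$ and $G\in C^1(\mathbb R^N)$,*
$$\inf_c\int_{\mathcal B(\rho,M)}|G-c|\,d\theta\le C\rho^2\sup_{a<a'}\frac1{a'-a}\int_{\mathcal B(C\rho,CM)\cap\{a<G<a'\}}\|\nabla G\|^2d\theta .$$

**Proof of Lemma 1.** Put $R=\sqrt{8C_1}$. Let $\mathsf Q_s=\mathsf P_s^{r^{-2}}$, which is reversible for $\Pi_r$.

*Step 1: mixing at a frozen scale.* We find $t_*\ge1$, independent of $r$, such that
$$\|\mathsf Q_{t_*r^2}(x,\cdot)-\Pi_r\|_{\rm TV}\le1/4\quad\text{whenever }S(x)\le Rr^2.\tag{13}$$
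Let $h_0\in C_c^\infty$ be a probability density relative to $\Pi_r$, supported in $\{S\le(R+1)r^2\}$. For $s_1\ge r^2$, put
$$G=\int_0^{s_1}\mathsf Q_sh_0\,ds,\qquad\bar h=G/s_1 .$$
The function $-\mathcal A_{r^{-2}}G=h_0-\mathsf Q_{s_1}h_0$ is bounded, so $G\in C^1$ by elliptic regularity. Testing against a truncation gives
$$\frac1{a'-a}\int_{a<G<a'}\|\nabla G\|^2d\Pi_r=\int[G]_a^{a'}(h_0-\mathsf Q_{s_1}h_0)\,d\Pi_r\le1 .$$
On $\mathcal B(CMr,CM)$, the density of $\Pi_r$ varies by a factor bounded in terms of $M$. So Lemma 3 gives, with $\mathcal B=\mathcal B(Mr,M)$,
$$\inf_c\int_{\mathcal B}|\bar h-c|\,d\Pi_r\le C_Mr^2/s_1.\tag{14}$$

By (1) and Dynkin's formula, the mean of $Y+S/r^2$ under $\bar h\Pi_r$ is at most $(C_0+R+1)/2$. Under $\Pi_r$ it is at most $C_0/2$. The infimum of this function outside $\mathcal B$ tends to infinity with $M$, uniformly in $r$.

Let $\varepsilon=1/24$. Fix $M$ so that both measures give $\mathcal B^c$ mass at most $\varepsilon$. Then fix $s_1/r^2$ so that (14) is at most $\varepsilon$. The optimal $c$ satisfies $|c-1|\,\Pi_r(\mathcal B)\le2\varepsilon$, and hence $\|\bar h-1\|_{L^1(\Pi_r)}\le5\varepsilon$.

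We now pass to a fixed time. Let $f$ be continuous with $0\le f\le1$. Put $s_2=s_1/\varepsilon$ and $g=\sup_{s_2\le s\le s_1+s_2}\mathsf Q_sf$. The spectral theorem gives $\|\partial_s\mathsf Q_sf\|_{L^2(\Pi_r)}\le1/s$, so $\Pi_rg\le\Pi_rf+\varepsilon$. Therefore
$$\Pi_r(h_0\,\mathsf Q_{s_1+s_2}f)=\frac1{s_1}\int_0^{s_1}\Pi_r(\mathsf Q_sh_0\cdot\mathsf Q_{s_1+s_2-s}f)\,ds\le\Pi_r(\bar hg)\le\Pi_rf+6\varepsilon .$$
Letting $h_0\Pi_r\to\delta_x$ proves (13).

*Step 2: overlap for the true dynamics.* Since $r=r(s)$, we have $0\le\lambda\le r^{-2}$. For $S(x)\le Rr^2$, let $p_x$ and $q_x$ be the time-$t_*r^2$ distributions under $\mathsf P^\lambda$ and $\mathsf Q$. Girsanov's theorem and (1) give
$${\rm KL}(q_x\|p_x)\le\tfrac14\,\mathbb E^{\mathsf Q}_x\int_0^{t_*r^2}r^{-4}\|\theta_u\|^2du\le C.$$
So there is a constant $\alpha\in(0,1/4]$ such that $p_x\ge4\alpha q_x$ outside a set of $q_x$-measure at most $1/8$. For two such starting points $x,y$, (13) shows that $q_x\wedge q_y$ has mass at least $1/2$. Thus $p_x\wedge p_y$ has mass at least $\alpha$, and this overlap persists at later times.

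*Step 3: the weighted norm.* Choose $A\ge3$ with $A^2-1\ge2t_*$, and put $b=\alpha/(2C_1)$. Since $(r^2)'\le2$, we have $s'-s\ge t_*r^2$. Let $V=(S(x)^2+S(y)^2)/r^4$. By (2) and Step 2,
$$\|(\delta_x-\delta_y)\mathsf P^\lambda_{s'-s}\|_{Ar}\le2-2\alpha\mathbf 1\{V\le8C_1\}+bV/4+\alpha\le\vartheta(2+bV),$$
where $\vartheta=\max\{1-\alpha/2,(1+\alpha)/(1+2\alpha)\}$. Integrating against $\sigma_+\otimes\sigma_-/\sigma_+(\mathbb R^N)$ proves the contraction.

By (2) and (13), the same calculation shows that $\mathsf Q_{t_*r^2}$ contracts $\|\cdot\|_r$ by $\vartheta$. Taking $\sigma=\delta_x-\Pi_r$ gives $\|\mathsf Q_{jt_*r^2}f-\Pi_rf\|_{L^2(\Pi_r)}\le C\vartheta^j\|f\|_\infty$. By the spectral theorem and the density of bounded functions, the spectral gap is at least $\log(1/\vartheta)/(t_*r^2)$. ∎

### A.4 The level-set inequality

We first treat a log-concave model. Let $\xi(l)=\min(1,e^l)$.

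**Lemma 4.** *Let $l_1,\dots,l_J$ be affine functions on $\mathbb R^k$ whose gradients span $\mathbb R^k$, and put $\boldsymbol\xi=(\xi(l_j))_j$. Let $\nu$ be a finite measure on an open convex set, with density $e^{l_0}\prod_j\xi(l_j)$ for an affine $l_0$. Suppose a map $\Psi$ from this set to $\mathbb R^N$ satisfies $\|\Psi(y)-\Psi(y')\|\le K_0\|\boldsymbol\xi(y)-\boldsymbol\xi(y')\|$. Then for $G\in C^1(\mathbb R^N)$ and $F=G\circ\Psi$,*
$$\inf_c\int|F-c|\,d\nu\le C(J,K_0)\sup_{a<a'}\frac1{a'-a}\int_{a<F<a'}\|\nabla G\|^2\circ\Psi\,d\nu .$$

*Proof.* By homogeneity we may assume that $\nu$ is a probability measure and the supremum is at most $1$. Constants here depend only on $J$ and $K_0$. For $f=[F]_a^{a'}$, put
$$\Gamma_f=(a'-a)^{-2}\,\mathbf 1\{a<F<a'\}\,\|\nabla G\|^2\circ\Psi,\qquad\text{so that}\quad\nu(\Gamma_f)\le1/(a'-a).$$

*Poincaré inequalities.* Almost everywhere, for every direction $e$,
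$$(\partial_ef)^2\le K_0^2\,\Gamma_f\sum_j\xi'(l_j)^2(\partial_el_j)^2.$$
Suppose $V_1=\sum_j\varphi_j(l_j)$ with $\varphi_j''>0$ and $\varphi_j''\ge\xi'^2/(C\epsilon^2)$. Then the integrand on the right of (4) is at most $C\epsilon^2\Gamma_f$.

First take $\varphi_j(l)=\log(1+e^{-l})$. It differs from $-\log\xi$ by at most $\log2$, and $\varphi_j''\ge\xi'^2/4$. Hence
$${\rm Var}_\nu f\le C\nu(\Gamma_f).\tag{15}$$

Next, for dyadic $\epsilon\le1/8$, partition $[0,1]^J$ into cubes $Q$ of side $\epsilon$. Let $Q^*$ be the union of $Q$ and its neighbors. We identify these sets with their preimages under $\boldsymbol\xi$, which are convex. If the $j$th side of $Q^*$ starts at $x_j$, take
$$\varphi_j(l)=\begin{cases}\exp((e^l-x_j)/\epsilon),&x_j<1/2,\\ \exp(-(l-\log x_j)/\epsilon),&x_j\ge1/2.\end{cases}$$
On $Q^*$ we have $0<\varphi_j\le e^3$ and $\varphi_j''\ge e^{-6}\xi'^2/\epsilon^2$. Since $\nu$ is log-concave, (4) with $g=V_1$ gives
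$$\inf_c\int_{Q^*}(f-c)^2d\nu\le C\epsilon^2\int_{Q^*}\Gamma_f\,d\nu.\tag{16}$$

*Quantiles.* For $i\ge1$, choose $a_i$ with $\nu(F>a_i)\le2^{-i}\le\nu(F\ge a_i)$. Put $\Delta_i=2^{-i-1}(a_{i+1}-a_i)$. Then $\int(F-a_1)_+d\nu\le2\sum_i\Delta_i$. The lower tail is symmetric, so it suffices to bound this sum.

Fix $i$ with $\Delta_i>0$. Put $v=2^{-i-1}$ and $f=[F]_{a_i}^{a_{i+1}}$. Then
$$\nu(f=1)\ge v,\qquad\nu(f>0)\le2v\le1/2,\qquad\nu(\Gamma_f)\le v/\Delta_i .$$
Since ${\rm Var}_\nu f\ge v/2$, (15) gives $\Delta_i\le C$.

*Few of the $\Delta_i$ are large.* Call $Q$ *full* if $f>0$ on more than half the mass of $Q^*$. Let $E$ be the union of the full cubes, and $E^*$ the union of the corresponding $Q^*$. By bounded overlap, $\nu(E^*)\le4\cdot3^Jv$. Summing (16) over the other cubes gives
$$\nu(\{f=1\}\setminus E)\le C_2\epsilon^2v/\Delta_i.$$
Suppose that $\Delta_i>2C_2\epsilon^2$. Then $\nu(E)\ge v/2$.

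Divide the domain into at most $3^J$ convex cells, according to whether each $l_j$ lies below, in, or above $[\log\epsilon,0]$. Some cell $P$ has $\nu(E\cap P)\ge3^{-J}v/2$. Put $\kappa=\epsilon/\log(1/\epsilon)$. Moving a fraction $\kappa$ of the way between two points of $P$ changes each $\xi(l_j)$ by at most $\epsilon$. Hence $(1-\kappa)(E\cap P)+\kappa P\subset E^*$, and the Prékopa–Leindler inequality gives
$$\nu(E\cap P)^{1-\kappa}\,\nu(P)^\kappa\le4\cdot3^Jv .$$
It follows that $v/C\le\nu(P)\le e^{C/\kappa}v$.

The cells do not depend on $i$. So at most $C/\kappa$ indices have $\Delta_i>2C_2\epsilon^2$. Summing over dyadic $\epsilon\le 1/8$, and using $\Delta_i\le C$ for the largest terms,
$$\sum_i\Delta_i\le C\sum_\epsilon\epsilon^2\cdot\epsilon^{-1}\log(1/\epsilon)\le C.\qquad∎$$

**Proof of Lemma 3.** By scaling, take $\rho=1$, with an arbitrary bound $\epsilon_i$ on each $\|w_i\|_{\rm op}$. Call the smaller set $\mathcal B$ and the enlarged one $\mathcal B'$. We construct coordinates for one branch, with widths $n_0,\dots,n_D$ and bound $\epsilon$. For several branches, take products.

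*Step 1: triangular coordinates.* Put $k_d=\min(n_0,\dots,n_d)$. Write
$$W_d=O_dR_dO_{d-1}^\top,\qquad O_d\in SO(n_d),\qquad(R_d)_{ij}=0\ \text{ if }j\le k_{d-1}\text{ and }i>j.$$
The remaining entries of $R_d$ are *diagonal* ($i=j\le k_d$, of either sign), *upper* ($i<j\le k_{d-1}$), or *free* ($j>k_{d-1}$). Apply the Jacobian formula for the QR decomposition one layer at a time. It shows that a suitable constant multiple of
$$\prod_{d=0}^DdO_d\ \prod_{d=1}^D\Big(\prod_{i\le k_d}|(R_d)_{ii}|^{n_d-i}\Big)dR_d\tag{17}$$
is mapped to Haar measure times Lebesgue measure in $(O_0,\theta)$.

Let $\sigma_{d,i}=\prod_{e\le d}|(R_e)_{ii}|$, with $\sigma_{0,i}=1$, and let $\Sigma_d={\rm diag}(\sigma_{d,i})_{i\le k_d}$. Let $\hat R_d$ be the upper-left $k_d\times k_{d-1}$ block of $R_d$. Put $U_d=\Sigma_d^{-1}\hat R_d\Sigma_{d-1}$ and $N_d=U_d\cdots U_1$. Both are upper trapezoidal with diagonal entries $\pm1$, and
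$$W_d\cdots W_1O_0=O_d\begin{pmatrix}\Sigma_dN_d\\0\end{pmatrix}.\tag{18}$$

For a constant $H>1$, let $\mathcal S$ be the set where:

- diagonal entries have modulus below $1$, and $\sigma_{D,i}<\epsilon$ for $i\le k_D$;
- upper entries satisfy $|(R_d)_{ij}|<H\min(1,\sigma_{d,i}/\sigma_{d-1,j})$;
- free entries have modulus below $H$.

We claim that $H$ can be chosen, depending only on the widths, so that the image $\mathfrak n$ in $\theta$ of (17) restricted to $\mathcal S$ satisfies
$$\tfrac12\,{\rm Leb}|_{\mathcal B}\le\mathfrak n\le{\rm Leb}|_{\mathcal B'}.\tag{19}$$
On $\mathcal S$ all $R_d$ and $U_d$ are bounded. By (18), the image of $\mathcal S$ lies in $\mathcal B'$, which gives the upper bound.

For the lower bound, fix a generic $\theta\in\mathcal B$, and let $O_0$ be Haar distributed with columns $o_i$. Fix $d$, $i\le k_d$ and $j>i$. Let $Z$ be $W_d\cdots W_1$ followed by orthogonal projection off the images of $o_1,\dots,o_{i-1}$. By (18),
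$$|(N_d)_{ij}|\le\|Zo_j\|/\|Zo_i\|\le1/|\langle o_i,e\rangle|,$$
where $e$ is a top right singular vector of $Z$. Given $o_1,\dots,o_{i-1}$, the vector $e$ lies in their orthogonal complement, and $o_i$ is uniform on the unit sphere of that complement.

By a union bound, with probability at least $1/2$ all the $N_d$ are bounded by a constant depending only on the widths. The left square block of $N_{d-1}$ then has a bounded inverse. Since $U_dN_{d-1}=N_d$, every $U_d$ is bounded too. We also have $|(R_d)_{ij}|<1$ and $\sigma_{D,i}<\epsilon$. For large $H$, all preimages of $(O_0,\theta)$ thus lie in $\mathcal S$, which proves (19).

*Step 2: log-concavity.* Fix the vector $\varsigma$ of signs of the diagonal entries. Use the coordinates $y_{d,i}=\log|(R_d)_{ii}|<0$. The functions $l_{dij}=\log(\sigma_{d,i}/\sigma_{d-1,j})$ are linear in $y$. Write each upper entry as $z_{dij}\,\xi(l_{dij})$ and each free entry as $z_{dij}$, with $|z_{dij}|<H$.

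Write each $O_d$ as $\exp Z_1\cdots\exp Z_p$, with each $Z_j$ in a small cube about $0$ in the Lie algebra. Since $SO(n_d)$ is compact and connected, for a large fixed $p$ the image of Lebesgue measure is bounded above and below by multiples of Haar measure. This substitution only changes the constants in (19).

The coordinate domain is now open and convex. On it, (17) becomes a measure $\nu$ with density proportional to
$$\exp\Big(\sum(n_d-i+1)\,y_{d,i}\Big)\prod\xi(l_{dij}).$$
As affine functions take the $l_{dij}$, the $y_{d,i}$, and $z-H$ for each bounded coordinate $z$, including those of the $Z_j$. The last two kinds are negative on the domain, so their factors $\xi$ are exponentials of affine functions. The map $\Psi_\varsigma$ to $\theta$ is Lipschitz in $\boldsymbol\xi$, uniformly in $\epsilon$.

Lemma 4 therefore applies. With $\mathcal N$ the supremum in Lemma 3, it and (19) give constants $c_\varsigma$ such that
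$$\int|G\circ\Psi_\varsigma-c_\varsigma|\,d\nu\le C_3\mathcal N.\tag{20}$$

*Step 3: signs.* Let $\varsigma$ and $\varsigma'$ differ in one sign. Then $\Psi_\varsigma$ and $\Psi_{\varsigma'}$ differ only in one layer $W_d$. The slices of $\mathcal B'$ along which only $W_d$ varies are convex and uniformly bounded. For $f=[G]_a^{a'}$, let $\bar f$ be the average of $f$ over these slices. By (19) and the Poincaré inequality on each slice,
$$\int(f\circ\Psi_\varsigma-f\circ\Psi_{\varsigma'})^2d\nu\le C\int_{\mathcal B'}(f-\bar f)^2d\theta\le\frac{C\mathcal N}{a'-a}.\tag{21}$$

Say $c_\varsigma\le c_{\varsigma'}$. Put $h=4C_3\mathcal N/|\nu|$, where $|\nu|$ is the total mass, and take $a=c_\varsigma+h$ and $a'=c_{\varsigma'}-h$. If $a<a'$, then (20) and Markov's inequality show that the left side of (21) is at least $|\nu|/2$. Whether or not $a<a'$, we conclude that $|c_\varsigma-c_{\varsigma'}|\le C\mathcal N/|\nu|$.

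So (20) holds with a single constant $c$ for all signs, after enlarging $C_3$. Summing over signs and using the lower bound in (19) completes the proof. ∎

### A.5 The defect of the Gibbs family

**Proof of Lemma 2.** Work in the variable $X$. For compactly supported $\phi$, Gaussian integration by parts gives
$$\Lambda_r(\phi)=\mathcal Z_r^{-1}\sum_iD_i\int\phi\;w_i\cdot\nabla_{w_i}\omega\,d\gamma+(N-\Pi_r\|X\|^2)\,\Pi_r\phi .$$
We show that each summand equals $\Pi_r\phi$ times a factor independent of $\phi$, up to the stated error. Cutoffs extend the resulting estimate for $\Lambda_r$ to general $\phi$. Since $\Lambda_r(1)=0$, applying it to $\phi-\Pi_r\phi$ proves the lemma.

*Step 1: a short vector field that dilates $w_i$.* Fix a branch $i$ and one of its charts. Drop the index from $\beta_i,c_i,m_i$. Put $B=\log\beta$ and $J=\{j:h_j+1=ck_j\}$, so that $|J|\le m$. For $j\in J$, let $s_j=-k_j\log y_j$. Define
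$$\upsilon=B-\sum_{j\in J}s_j,\qquad\Sigma=\sum_{j\in J}(s_j-a)_+,\qquad\psi_j=\frac{(s_j-a)_+}{\max(\Sigma,B/2)},$$
$$F=-\sum_{j\in J}\psi_j\partial_{s_j}=\sum_{j\in J}\frac{\psi_jy_j}{k_j}\,\partial_{y_j}.$$
The length of $F$ in the $y$-coordinates is at most $C\kappa$, where
$$\kappa=B^{-1}e^{-\delta a}\sum_{j\in J}y_j^{1/4}.$$

Let $I=\mathbf 1\{\Sigma<B/2\}$. Where $I=0$ we have $\sum\psi_j=1$, and hence $F(y^k)=y^k$. Since $w_i=\beta y^k\tilde\pi$,
$$w_i\cdot\nabla_{w_i}\omega=F\omega+O\big((I+\kappa)\,\|w\|\,\|\nabla\omega\|\big).\tag{22}$$

Let $j_*=\#\{j\in J:s_j>a\}$. Almost everywhere on $\{I=0\}$ we have $\sum\partial_{s_j}\psi_j=(j_*-1)/\Sigma$. Also $|\Sigma-B|\le C(|\upsilon|+a+\log_+y_0)$. For $j\in J$, the measure $y_j^{h_j}dy_j$ is a multiple of $e^{-cs_j}ds_j$. So the divergence of $F$ relative to $y^hdy$ is
$$c\sum\psi_j-\sum\partial_{s_j}\psi_j=c-\frac{m-1}B+O(I+\mathfrak e),\tag{23}$$
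where $\mathfrak e=0$ if $m=1$ or $J=\emptyset$, and otherwise
$$\mathfrak e=\frac{m-j_*}B+\frac{|\upsilon|+a+\log_+y_0}{B^2}.$$

*Step 2: integration by parts.* Insert (22) and integrate $F\omega$ by parts using (23). Boundary terms vanish: the $j$th component of $F$ is $O(y_j)$, and $\chi$ vanishes near the faces $y_j=1$. Consider the contribution of the chart to
$$\int\phi\,\Big(w_i\cdot\nabla_{w_i}\omega+\big(c-\tfrac{m-1}B\big)\omega\Big)d\gamma.$$
It is bounded by a constant times
$$\int\Big[(I+\kappa+\mathfrak e)\,\omega+(I+\kappa)\|w\|\|\nabla\omega\|\Big]e^{-\|X\|^2/4}\,y^hdy\,dX^{-i}+\int_{\rm chart}\kappa\,(1+y_0)\,\|\nabla_X\phi\|\,\omega\,d\gamma,\tag{24}$$
where $X^{-i}$ denotes the other branches.

*Step 3: size of the errors.* For large $q$, write
$$\langle g\rangle=\beta^cB^{1-m}\int g\,(1+\beta y^k)^{-q}e^{-y_0^2/4}\,y^h\,dy .$$
If $J=\emptyset$, then $F=0$, $I=1$, and $\langle1\rangle\le C\beta^{-\delta}$ by (5). Otherwise (5) gives the following bounds.

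- For small $\varepsilon>0$, $\langle e^{\pm\varepsilon\upsilon}\rangle\le C$. Indeed, $e^{\pm\varepsilon\upsilon}=\beta^{\pm\varepsilon}\prod_Jy_j^{\pm\varepsilon k_j}$ shifts the minimal ratios to $c\pm\varepsilon$.
- Since $\Sigma\ge3B/4-\upsilon$, we have $I\le e^{\varepsilon(\upsilon-B/4)}$. The bracket of this majorant is at most $C\beta^{-\varepsilon/4}$.
- For $j\in J$, a positive power of $y_j$ removes $j$ from the minimizing set. So $\langle\kappa^p\rangle\le Ce^{-p\delta a}B^{-p-1}$ for $p=1,2$. If $m=1$, the minimal ratio increases, and $\langle\kappa^p\rangle\le C\beta^{-\delta}$.
- If $|J|<m$, then $\langle m-j_*\rangle\le C/B$. If $|J|=m\ge2$, fix $s_j$ and apply (5) to the other variables, with $\beta e^{-s_j}$ in place of $\beta$. The resulting density in $s_j\le a$ is at most $CB^{1-m}(B+|s_j|)^{m-2}$. Negative $s_j$ occurs only for $j=0$, where the Gaussian factor makes the tail integrable. So $\langle\mathbf 1\{s_j\le a\}\rangle\le C(1+a)/B$. In both cases, $\langle\mathfrak e\rangle\le C(1+a)/B^2$.

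In the first integral of (24), replace $\omega$ by the right side of (3). The same replacement is valid for $\|w\|\|\nabla\omega\|$, once $I$ is replaced by its monomial majorant above (or by $1$ if $J=\emptyset$). To see this, substitute $X^{i'}\mapsto s^{1/D_{i'}}X^{i'}$ in every branch, with $s\in[1,2]$. This sends $w$ to $sw$, changes the monomials and the Jacobian by bounded factors, and decreases the Gaussian factor. Now average over $s$ and apply (3).

The integrals then factor over the branches. Apply Cauchy–Schwarz to the second integral in (24), and divide by $\mathcal Z_r$ using (6). The total is at most
$$C\beta^{-\delta}+C\langle\kappa+\mathfrak e\rangle+C\langle\kappa^2\rangle^{1/2}\mathcal E_r(\phi)^{1/2}.$$
Summing over charts and branches gives both assertions. ∎

**The static limit in Corollary 3.** We recall the state-density argument (Watanabe, 2009). By (3), (5) and (6), the measures $\pi_*\Pi_r$ are tight. It therefore suffices that, for each branch, the distribution of $\beta\pi_i(X^i)$ under $\gamma$, multiplied by $\beta^cB^{1-m}$, converges vaguely. Charts with $|J|<m$ contribute nothing in the limit.

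In the other charts, take as coordinates $\upsilon$, all but one of the $s_j$, and $y'=(y_j)_{j\notin J}$. Then $w_i=e^\upsilon y'^k\tilde\pi(\bar y)$, and $y^hdy$ is a constant times $\beta^{-c}e^{c\upsilon}y'^h\,d\upsilon\,ds\,dy'$. Since $\langle e^{\varepsilon|\upsilon|}\rangle\le C$, we may restrict to bounded $\upsilon$.

Up to a negligible Gaussian tail, $s$ then ranges over a simplex of volume asymptotic to $B^{m-1}/(m-1)!$. Outside a vanishing fraction of this simplex, $y_j\to0$ for every $j\in J$. Dominated convergence gives the limit. ∎
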